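# Infinite-Width Limits of Neural Networks with Arbitrary Readouts and Neuron Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide neural network of any architecture converges to a scale mixture of Neural Network Gaussian Processes (NNGPs) when its readout weights are Gaussian with one shared random variance. We extend this theorem to a much larger class of priors and prove a converse. The readout vector may have any distribution. Every neuron may have its own random scale in every weight matrix, including matrices that are used repeatedly, and all these variables may depend on each other. We show that the outputs and feature kernels of all architectures with Lipschitz nonlinearities converge exactly when a simple summary of the prior converges, and we construct the limit. Under a sharp condition on the scales, convergence holds without any continuity of the nonlinearities. For Gaussian hidden weights, we characterize the readout priors that give scale mixtures of NNGPs, and we list all possible limits of each fixed architecture. We also settle the problem, raised by Lee et al. (2023), of letting the widths of a network with dependent weights grow simultaneously.

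## 1 Introduction

Wide networks with Gaussian weights are close to Gaussian processes. Neal (1996) proved this for one hidden layer, Matthews et al. (2018) for deep networks, and Yang (2019) for every architecture expressible as a tensor program. Lee et al. (2022) then showed how to leave the Gaussian class without restricting the architecture. By their main theorem, a prior on the variance of the readout weights turns the limit into a *scale mixture of NNGPs*, such as a Student's $t$ process.

We ask what happens when the whole readout vector is arbitrary and each neuron also has a random scale in each hidden weight matrix. This class contains the horseshoe, group-lasso and Bernoulli priors used for pruning, as well as stable and deterministic readouts. We assume neither independence nor finite moments for these variables.

Our answer is phrased in terms of the *profile* of the prior, a notion taken from the theory of exchangeable processes. The profile records a few totals and the list of neurons whose weights do not vanish. We prove that convergence of the profile implies convergence of the network to an explicit limit. Conversely, the profile must converge if all architectures do. In particular, we obtain a necessary and sufficient condition for the conclusion of Lee et al. (2022).

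The main difficulty comes from weight sharing. A neuron with a non-vanishing scale changes the kernel from which its own later states are drawn. The neurons are therefore not independent given the kernel, even in the limit. An arbitrary readout also has no random signs to produce cancellation. We handle both issues with a second-moment inequality for weighted sums over such neurons, which holds for merely measurable nonlinearities.

### 1.1 Related Works

**NNGPs and tensor programs.** Golikov and Yang (2022) extended tensor programs to independent non-Gaussian entries. Agazzi et al. (2026) proved rates for their Gaussian limits, and Caporali et al. (2025) proved rates for Student's $t$ posteriors of fully-connected networks. Wen et al. (2026) proved a central limit theorem for programs with smooth nonlinearities. For such programs, the matrix $\Gamma$ in our Theorem 3.3 is their limiting covariance. We use three known devices from this area: Gaussian conditioning (Bayati and Montanari, 2011; Bolthausen, 2014), the removal of redundant variables (Yang, 2019), and regularization by small noise (Berthier et al., 2020).

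**Non-Gaussian limits.** The closest work is Lee et al. (2023), who studied neuron scales in fully-connected networks. Their scales are iid within each layer, no matrix is shared between layers, and the readout is conditionally Gaussian. For several inputs they send the widths to infinity one at a time, and their Remark 17 raises the question of a simultaneous limit. Apollonio et al. (2025) showed that the order of the successive limits is irrelevant for bounded activations or finite Lévy measures. Other routes to non-Gaussian limits, which we do not cover, include iid stable hidden weights (Favaro et al., 2020), exchangeable weight arrays (Tsuchida et al., 2019), and attention scores (Sakai et al., 2025).

**Exchangeable processes.** Kallenberg (1973) showed that limits of exchangeable sums consist of a drift, a Gaussian part and compensated jumps. Our profile is a vector-valued version of his parameters, and our converse follows his identification of them from a sample path. What is new here is the limit theorem for networks, where the summands and their random kernel determine each other.

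## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and use $\Rightarrow$ for convergence in distribution. Matrix norms are Frobenius norms. A Borel function $\psi$ is *controlled* if $|\psi(x)|\le \exp(C|x|^\nu+C)$ for some $C>0$ and $0<\nu<2$. It is *controlled-Lipschitz* if $|\psi(x)-\psi(x')|\le |x-x'|\,h(x,x')$ for a controlled $h$.

### 2.1 Tensor Programs and Their Priors

A tensor program describes the forward pass of a width-$n$ network on $M$ fixed inputs. After the rewriting in Appendix A, it is a list of vectors in $\mathbb R^n$:

$$g^k=\epsilon_k e^k+W^{w(k)}\phi_k(g^1,\dots,g^{k-1}),\qquad k\in[N].\tag{1}$$

The $e^k$ are independent standard Gaussian vectors, and $\phi_k$ acts coordinatewise. The index $w(k)\in[R]$ selects one of $R$ weight matrices, which may be reused. Each line is either an *input* ($\epsilon_k=1$, $\phi_k=0$) or a *product* ($\epsilon_k=0$).

Let $g_\alpha=(g^1_\alpha,\dots,g^N_\alpha)$ be the state of neuron $\alpha$, and let $\varphi:\mathbb R^N\to\mathbb R^M$ give its last-layer features. Throughout, the $\phi_k$ and $\varphi$ are controlled. The output and the feature kernel are

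$$F_n=\sum_{\alpha=1}^n a_{n,\alpha}\varphi(g_\alpha),\qquad \overline{\mathcal K}_n=\frac1n\sum_{\alpha=1}^n\varphi(g_\alpha)\varphi(g_\alpha)^\top .$$

The readout $a_n$ is $\mathbf v_n/\sqrt n$ in the notation of Lee et al. (2022). The hidden weights are

$$W^w_{\alpha j}=\sqrt{\lambda^w_{n,j}}\;V^w_{\alpha j},\qquad V^w_{\alpha j}\ \text{iid}\ \mathcal N(0,1).$$

The readout $a_n$ and the scales $\lambda^w_{n,j}\ge0$ have an **arbitrary joint law**. We require only that $(a_n,\lambda_n)$, $V$ and $e$ be independent. The hidden kernel $\Sigma_n$ is defined by

$$\Sigma_{n,kl}=\epsilon_k^2\,1_{k=l}+1_{w(k)=w(l)}\sum_{\alpha=1}^n\lambda^{w(k)}_{n,\alpha}(\phi_k\phi_l)(g_\alpha).$$

We call the hidden layers *standard* if $\lambda^w_{n,j}=\sigma_w^2/n$ for constants $\sigma_w>0$. In that case $\overline{\mathcal K}_n$ has a deterministic limit $\overline{\mathcal K}$. Theorem 3.1 of Lee et al. (2022) assumes standard hidden layers, $\sigma_v^2\sim\mathcal H$, and readout entries that are iid $\mathcal N(0,\sigma_v^2/n)$ given $\sigma_v$. It concludes that

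$$F_n\Rightarrow\sigma_v\overline{\mathcal K}^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I_M)\ \text{independent of }\sigma_v.\tag{2}$$

### 2.2 Profiles

**Definition 2.1.** A *profile* $\pi$ consists of $s\in\mathbb R$, $\sigma\ge0$, $\lambda_0\in[0,\infty)^R$, and *marks* $(\beta_j,\lambda_j)\in\mathbb R\times[0,\infty)^R$ for $j\ge1$, with finite totals

$$r^2=\sigma^2+\sum_{j\ge1}\beta_j^2,\qquad \Lambda=\lambda_0+\sum_{j\ge1}\lambda_j .$$

The order of the marks is ignored, and so are zero marks. The profile is *rich* if, for each $w$, either $\lambda_0^w>0$ or infinitely many $\lambda_j^w$ are positive.

Profiles converge when $(s,r,\Lambda)$ converges and the counting measure of the marks converges vaguely away from the origin. This makes them a Polish space. A set of profiles with bounded $(s,r,\Lambda)$ is relatively compact, by Fatou's lemma and because only boundedly many marks lie outside any neighborhood of the origin.

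The profile $\pi_n$ of a width-$n$ network has marks $(a_{n,\alpha},\lambda_{n,\alpha})$, together with $\sigma=0$, $\lambda_0=0$ and $s_n=\sum_\alpha a_{n,\alpha}$. Thus $r_n=\|a_n\|_2$. In a limit, $\sigma^2$ and $\lambda_0$ collect the mass of the marks that vanish.

## 3 Results

We first construct the limit. Let $z,z_1,z_2,\dots$ be iid $\mathcal N(0,I_N)$. For a matrix $A$ and weights $b=(b_j)$, put

$$m_\psi(A)=\mathbb E_z[\psi(Az)],\qquad S_b^\psi(A)=\sum_{j\ge1}b_j\big(\psi(Az_j)-m_\psi(A)\big).$$

Given a profile independent of the $z_j$, we build a random covariance $\Sigma=AA^\top$ row by row. At step $k$, set for $l\le k$

$$\Sigma_{kl}=\epsilon_k^2\,1_{k=l}+1_{w(k)=w(l)}\Big(\lambda_0^{w(k)}m_{\phi_k\phi_l}(A)+\sum_{j\ge1}\lambda_j^{w(k)}(\phi_k\phi_l)(Az_j)\Big).\tag{3}$$

The right side uses only the first $k-1$ rows of $A$. Row $k$ of $A$ is then given by the Cholesky factorization, with a zero column under each zero diagonal entry. Appendix A shows that this is well defined. Finally, let

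$$m=m_\varphi(A),\qquad \overline{\mathcal K}=m_{\varphi\varphi^\top}(A),\qquad \mathcal C=\overline{\mathcal K}-mm^\top,$$

and, with an independent $\xi\sim\mathcal N(0,I_M)$,

$$F=s\,m+\sigma\,\mathcal C^{1/2}\xi+\sum_{j\ge1}\beta_j\big(\varphi(Az_j)-m\big).\tag{4}$$

The results below hold along any sequence of widths tending to infinity. They are proved in Appendix B.

**Theorem 3.1 (Convergence).** *Suppose that $\pi_n\Rightarrow\pi$ and that one of the following holds:*

*(i) $\pi$ is almost surely rich;*

*(ii) the $\phi_k$ are continuous and $\varphi$ is controlled-Lipschitz.*

*Then the series in (4) converges unconditionally in probability, and*

$$(\Sigma_n,\overline{\mathcal K}_n,F_n)\Rightarrow(\Sigma,\overline{\mathcal K},F).$$

*Moreover, every law on profiles is the limit law of $\pi_n$ for some sequence of priors.*

For the prior of Lee et al. (2022), the limiting profile is rich and has no marks. It has $\sigma=\sigma_v$ and $s=\sigma_v\zeta$, where $\zeta\sim\mathcal N(0,1)$ is independent of $\sigma_v$. Then (3) is Yang's recursion, and $F=\sigma_v(\zeta m+\mathcal C^{1/2}\xi)$ has the law in (2). So case (i) contains their theorem, with the same assumptions on the architecture. Section 4 shows that richness cannot be weakened in (i).

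The next result shows that the hypothesis on the prior is also necessary.

**Theorem 3.2 (Necessity).**

*(a) The pair $(\overline{\mathcal K}_n,F_n)$ converges in distribution for every program with Lipschitz $\phi_k$ and $\varphi$ if and only if $\pi_n$ converges in distribution.*

*(b) Let the hidden layers be standard, and let $\sigma_v^2\sim\mathcal H$. The following are equivalent.*

1. *The convergence (2) holds for every program.*
2. *It holds for the shallow networks $F_n=\sum_\alpha a_{n,\alpha}\psi(e^1_\alpha)$ with bounded Lipschitz $\psi$.*
3. *$\max_\alpha|a_{n,\alpha}|\to0$ in probability, and $(\sum_\alpha a_{n,\alpha},\sum_\alpha a_{n,\alpha}^2)\Rightarrow(\sigma_v\zeta,\sigma_v^2)$ for an independent $\zeta\sim\mathcal N(0,1)$.*

A single architecture can converge although the profile does not, because centered features tolerate a sum $s_n$ of order $\sqrt n$. For standard hidden layers, where $A$, $m$ and $\mathcal C$ are deterministic, this adds exactly one term to (4).

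**Theorem 3.3 (All Limits of a Fixed Architecture).** *Let the hidden layers be standard, and fix a program with $\mathcal C\ne0$.*

*(a) For any readout priors, $(F_n)$ is tight if and only if $(r_n)$ and $(s_nm)$ are tight.*

*(b) Let $\Gamma$ be the covariance matrix defined from the program in (11). As the readout priors vary, the subsequential limit laws of $F_n$ are exactly the laws of*

$$s\,m+\sigma\,\mathcal C^{1/2}\xi+\rho\,\Gamma^{1/2}\xi'+\sum_{j\ge1}\beta_j\big(\varphi(Az_j)-m\big).$$

*Here $\xi,\xi',z_1,z_2,\dots$ are independent standard Gaussian vectors. The tuple $(s,\sigma,\rho,\beta)\in\mathbb R\times[0,\infty)\times\mathbb R\times\ell^2$ is independent of them and has any law, subject to $\rho=0$ when $m\neq0$.*

For priors with independent entries, convergence of the profile is easy to check. Zero scales let us give the layers different widths.

**Corollary 3.4 (Simultaneous Growth of Widths).** *Let the vectors $a_n,\lambda_n^1,\dots,\lambda_n^R$ be independent. Suppose that they consist of $p_0,p_1,\dots,p_R$ iid entries, respectively, followed by zeros. If $\min_w p_w\to\infty$ and each of the $R+1$ sums converges in distribution, then $\pi_n$ converges in distribution. Its limit law depends only on the limit laws of the sums.*

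*In particular, for continuous activations of polynomial growth, the iterated limit in Theorem 16 of Lee et al. (2023) can be replaced by the limit as the smallest width tends to infinity.*

The theorem of Lee et al. (2022) on readout training extends as well. Split the $M$ inputs into training and test inputs, and let $Y_{\rm tr}$ be the training labels.

**Corollary 3.5 (Convergence under Readout Training).** *In the setting of Theorem 3.1, suppose that $\overline{\mathcal K}_{\rm tr,tr}$ is almost surely invertible. Train only the readout by gradient flow on the squared loss, for infinite time. As $n\to\infty$, the test outputs converge in distribution to*

$$F_{\rm te}+\overline{\mathcal K}_{\rm te,tr}\overline{\mathcal K}_{\rm tr,tr}^{-1}(Y_{\rm tr}-F_{\rm tr}).$$

**Remark 3.6 (The Common Principle).** A finite network can be written exactly as $g_\alpha=A_nz_\alpha$, where row $k$ of $A_n$ depends only on the first $k-1$ coordinates of the $z_j$. Because of this triangular structure, centered weighted sums obey the same second-moment bound as sums of independent terms, up to a constant. The bound involves only an $L^2$ norm of the nonlinearity. We can therefore approximate that function by a smooth one and replace $A_n$ by its limit, uniformly over weights of bounded $\ell^2$ norm.

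## 4 Examples

**Student's $t$ processes from non-Gaussian readouts.** Take standard hidden layers and $a_{n,\alpha}=\sigma_v\eta_\alpha/\sqrt n$, with inverse-gamma $\sigma_v^2$ independent of $\eta$. If the $\eta_\alpha$ are iid with mean zero and variance one, the limit is the Student's $t$ process of Lee et al. (2022). If $\eta_\alpha=(-1)^\alpha$, then $s=0$, and the kernel $\overline{\mathcal K}$ is replaced by $\mathcal C$.

**Feedback through a shared matrix.** Let $g^1=W\mathbf 1$ and $g^2=Wg^1$. Give one neuron the scale $1$ and all others the scale $1/n$. Then

$$\Sigma=\begin{pmatrix}2&y\\ y&2+y^2\end{pmatrix},$$

where $y\sim\mathcal N(0,2)$ is the first state of the distinguished neuron. That state is a function of $\Sigma$, so it is not a Gaussian sample given $\Sigma$.

**Richness is necessary in case (i).** Take any profile with $\lambda_0^w=0$ and exactly $J<\infty$ positive $\lambda_j^w$. Let $g^1$ be an input, $g^2=W^w1_{\{g^1>0\}}$ and $\varphi=1_{\{g^2\ne0\}}$. Then $\overline{\mathcal K}=0$ with probability $2^{-J}$. Now add $n^{-2}$ to every scale in an approximating sequence. The profiles still converge, but $\overline{\mathcal K}_n=1$ with probability $1-2^{-n}$.

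**The extra Gaussian term.** Let $g^1$ be an input and $g^2=Wg^1$, with $W$ standard and $\sigma_w=1$. For $\varphi=((g^1)^2-1,(g^2)^2-1)$ we have $m=0$ and $\overline{\mathcal K}=2I$. The constant readout $a_{n,\alpha}=n^{-1/2}$ gives $F_n\Rightarrow\mathcal N(0,\Gamma)$ with $\Gamma=\left(\begin{smallmatrix}2&2\\2&4\end{smallmatrix}\right)$. This is not a scale mixture of the NNGP.

## 5 Conclusion

We extended the scale-mixture theorem to arbitrary readouts and arbitrary neuron scales, and showed that the profile decides whether the networks converge. Scale mixtures of NNGPs arise from profiles with no marks, deterministic $\lambda_0$, and $s$ distributed as $\mathcal N(0,\sigma^2)$ given $\sigma$. Our results concern forward passes on finitely many inputs. Rates of convergence and the training of hidden layers are not treated here.

## References

- A. Agazzi, E. Mosig García, and D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.
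- N. Apollonio, G. Franzina, and G. L. Torrisi. Posterior Bayesian neural networks with dependent weights. arXiv:2507.22095, 2025.
- M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- R. Berthier, A. Montanari, and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Information and Inference*, 2020.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- F. Caporali, S. Favaro, and D. Trevisan. Student-$t$ processes as infinite-width limits of posterior Bayesian neural networks. arXiv:2502.04247, 2025.
- S. Favaro, S. Fortini, and S. Peluchetti. Stable behaviour of infinitely wide deep neural networks. *AISTATS*, 2020.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
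- E. Golikov and G. Yang. Non-Gaussian tensor programs. *NeurIPS*, 2022.
- O. Kallenberg. Canonical representations and convergence criteria for processes with interchangeable increments. *Z. Wahrsch. Verw. Gebiete*, 27, 1973.
- H. Lee, E. Yun, H. Yang, and J. Lee. Scale mixtures of neural network Gaussian processes. *ICLR*, 2022. arXiv:2107.01408.
- H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang, and F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. *JMLR*, 2023. arXiv:2205.08187.
- A. Matthews, J. Hron, M. Rowland, R. Turner, and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. *ICLR*, 2018.
- R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.
- A. Rényi. On mixing sequences of sets. *Acta Math. Acad. Sci. Hungar.*, 1958.
- M. Sakai, R. Karakida, and M. Imaizumi. Infinite-width limit of a single attention layer: Analysis via tensor programs. *NeurIPS*, 2025.
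- R. Tsuchida, F. Roosta, and M. Gallagher. Richer priors for infinitely wide multi-layer perceptrons. Preprint, 2019.
- G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, and D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449, 2026.
- G. Yang. Tensor programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. *NeurIPS*, 2019.

## A Details on Tensor Programs

The programs in Lee et al. (2022) have jointly Gaussian input vectors and three instructions: MatMul, LinComb and Nonlin. Write the inputs as affine functions of independent standard Gaussian vectors, and absorb these maps and all LinComb instructions into the nonlinearities. The nonlinearities remain controlled, and the program takes the form (1).

We now realize finite networks and their limits by one construction. Here the $\epsilon_k\ge0$ may be arbitrary. Let

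$$B=[N]\sqcup([R]\times\mathbb N\times\{0,1\}),\qquad \gamma=\mathcal N(0,1)^{\otimes B},$$

and let $\omega_1,\omega_2,\dots$ be iid with law $\gamma$. For $u\in\ell^2(B)$, write $\langle u,\omega\rangle=\sum_{i\in B}u_i\omega_i$, summed in a fixed order.

Given iid standard Gaussian vectors $z_j$, put $\mathcal F_k=\sigma(z_j^l:l\le k,\ j\ge1)$. A random lower-triangular matrix is *predictable* if its $k$-th row is $\mathcal F_{k-1}$-measurable for every $k$.

**Lemma A.1 (Gaussian Conditioning).** *Let $u_1,\dots,u_d$ be random elements of $\ell^2(B)$, where $u_k$ is a measurable function of $(\langle u_l,\omega_j\rangle)_{l<k,\,j\ge1}$. Then all these series converge almost surely. On an extended probability space there are iid $z_j\sim\mathcal N(0,I_d)$ such that $(\langle u_k,\omega_j\rangle)_{k\le d}=Az_j$. Here $A$ is the Cholesky factor of the Gram matrix of the $u_k$, and it is predictable.*

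*Proof.* Let $o_1,\dots,o_d$ be the Gram–Schmidt vectors, with $o_k=0$ when the residual vanishes. Set $z_j^k=\langle o_k,\omega_j\rangle$ if $o_k\ne0$, and use a fresh standard normal variable otherwise.

We claim that, given $\mathcal F_k$, the sequences $\omega_j-\sum_{l\le k}z_j^lo_l$ are independent copies of $\omega-\sum_{l\le k}\langle o_l,\omega\rangle o_l$ with $\omega\sim\gamma$. This is clear for $k=0$. Suppose that it holds for $k$. Given $\mathcal F_k$, the vectors $u_{k+1}$ and $o_{k+1}$ are deterministic, so their series converge almost surely. The component of the above Gaussian sequence along a unit vector orthogonal to $o_1,\dots,o_k$ is standard normal and independent of the remainder. This proves the claim for $k+1$, and shows that the $z_j^{k+1}$ are iid and independent of $\mathcal F_k$. Finally, take $A_{kl}=\langle u_k,o_l\rangle$. ∎

Fix a deterministic profile and an orthonormal basis $(h_i)$ of $L^2(\gamma)$. Define $u_k$ and $g_j^k=\langle u_k,\omega_j\rangle$ recursively. With $w=w(k)$, the coordinates of $u_k$ are

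$$\begin{aligned}
&\epsilon_k&&\text{at }k,\\
&\sqrt{\lambda_j^w}\,\phi_k(g_j^1,\dots,g_j^{k-1})&&\text{at }(w,j,1),\\
&\sqrt{\lambda_0^w}\int h_i(\omega)\,\phi_k(\langle u_1,\omega\rangle,\dots,\langle u_{k-1},\omega\rangle)\,\gamma(d\omega)&&\text{at }(w,i,0),
\end{aligned}\tag{5}$$

and zero elsewhere. To see that $u_k\in\ell^2(B)$, apply Lemma A.1 to the earlier vectors. Since $\phi_k$ is controlled, $\sum_j\lambda_j^w\sup_{\|A'\|\le T}\phi_k(A'z_j)^2$ has finite mean for every $T$, which suffices. By Parseval's identity, the Gram matrix of the $u_k$ satisfies (3). Hence (3) is well defined, and $g_j=Az_j$.

For the profile $\pi_n$, the vectors $g_1,\dots,g_n$ are exactly the network (1), with $e^k_\alpha=\omega_{\alpha,k}$ and $V^w_{\alpha j}=\omega_{\alpha,(w,j,1)}$. We may therefore represent the network as

$$g_\alpha=A_nz_\alpha,\qquad \Sigma_n=A_nA_n^\top,\qquad F_n=s_nm_\varphi(A_n)+S^\varphi_{a_n}(A_n),\tag{6}$$

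where $A_n$ is obtained by running (3) with $\pi_n$.

## B Proofs

### B.1 Weighted Sums with a Predictable Matrix

For $T>1$, let $\mathcal A_T$ be the box of lower-triangular matrices with diagonal entries in $[1/T,T]$ and other entries in $[-T,T]$. For a smooth function $X$ on a nondegenerate box in $\mathbb R^d$, we have

$$\sup|X|^2\le C\sum_{\iota\in\{0,1\}^d}\int|\partial^\iota X|^2,\tag{7}$$

by the one-dimensional Sobolev inequality in each variable. In this subsection all weights are deterministic, and bounds for vector-valued functions are applied entrywise.

**Lemma B.1.** *For each $T$ there are $\kappa,C>0$ with the following property. Put $\|\psi\|_T^2=\int\psi(y)^2e^{-\kappa|y|^2}dy$. For every predictable $A$ with values in $\mathcal A_T$, every controlled $\psi$ and every finitely supported $b$,*

$$\mathbb E\,\psi(Az_j)^2\le C\|\psi\|_T^2,\qquad \mathbb E\,|S_b^\psi(A)|^2\le C\|b\|_2^2\,\|\psi\|_T^2 .$$

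*Proof.* Put $y_j=Az_j$. Since $A$ is lower triangular and invertible,

$$y_j^k=\langle q_k,y_j^{<k}\rangle+A_{kk}z_j^k.$$

Here $\theta_k=(q_k,A_{kk})$ is $\mathcal F_{k-1}$-measurable and lies in a fixed box $\Theta_k=[-T',T']^{k-1}\times[1/T,T]$.

For $\eta_k=(q,\tau)\in\Theta_k$, let $p_k(y;\eta_k)$ be the density of $\mathcal N(\langle q,y^{<k}\rangle,\tau^2)$ at $y^k$. The products $\prod_kp_k(\cdot\,;\eta_k)$ are centered Gaussian densities whose covariances form a compact set of positive-definite matrices. Each factor has its own parameter, so for some $\kappa>0$,

$$\prod_{k=1}^N\ \sup_{\eta_k\in\Theta_k}p_k(y;\eta_k)\le Ce^{-2\kappa|y|^2}.\tag{8}$$

Conditioning successively on $\mathcal F_{k-1},\dots,\mathcal F_0$ shows that $y_j^{\le k}$ has a density bounded by the product of the first $k$ factors in (8). The case $k=N$ gives the first inequality.

For $\eta\in\prod_{l>k}\Theta_l$, define

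$$\psi_k(y^{\le k};\eta)=\int\psi(y)\prod_{l>k}p_l(y;\eta_l)\,dy^{>k},$$

$$X_k(\eta)=\sum_jb_j\big(\psi_k(y_j^{\le k};\eta)-\psi_{k-1}(y_j^{<k};\theta_k,\eta)\big).$$

Since $\psi_N=\psi$ and $\psi_0(\theta)=m_\psi(A)$, we have the telescoping identity

$$S_b^\psi(A)=\sum_{k=1}^NX_k(\theta_{k+1},\dots,\theta_N).$$

Let $\partial$ be one of the derivatives in (7), taken in $\eta$. It multiplies $\prod_{l>k}p_l$ by a factor bounded by a polynomial in $|y|$, uniformly in $\eta$. This justifies differentiation under the integral. Also, $\prod_{l>k}p_l$ is a probability density in $y^{>k}$. Jensen's inequality, the density bound and (8) therefore give

$$\mathbb E\,|\partial\psi_k(y_j^{\le k};\eta)|^2\le C\int\psi(y)^2(1+|y|)^{C}e^{-2\kappa|y|^2}dy\le C'\|\psi\|_T^2 .$$

For deterministic $\eta$, the $j$-th summand of $\partial X_k(\eta)$ is $b_j\partial\psi_k(y_j^{\le k};\eta)$ minus its conditional mean given $\mathcal F_{k-1}$. These summands are conditionally independent. Hence $\mathbb E|\partial X_k(\eta)|^2\le C'\|b\|_2^2\|\psi\|_T^2$. By (7), a bound of the same form holds for $\mathbb E\sup_\eta|X_k(\eta)|^2$. Summing over $k$ completes the proof. ∎

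Consequently, $S_b^\psi(A)$ converges unconditionally in $L^2$ for every $b\in\ell^2$, with the same bound. Clipping the entries of a predictable matrix into $\mathcal A_T$ keeps it predictable. So if $A$ is predictable with an almost surely positive diagonal, then $S_b^\psi(A)$ converges unconditionally in probability and is continuous in probability in $b\in\ell^2$. Note also that $m_\psi$ is smooth on invertible matrices, as one sees by differentiating the Gaussian density.

**Lemma B.2.** *Let $\psi$ be controlled, and let $A$ be predictable with an almost surely positive diagonal.*

*(a) Let $A_n$ be predictable with $A_n\to A$ in probability. If the $b_n$ are finitely supported and bounded in $\ell^2$, then $S^\psi_{b_n}(A_n)-S^\psi_{b_n}(A)\to0$ in probability.*

*(b) Let $\|d_n\|_\infty\to0$ and $\|d_n\|_2\to\sigma$. For every random vector $Y$ that is a function of $(z_j)$,*

$$(Y,S^\psi_{d_n}(A))\Rightarrow(Y,\sigma\,\mathcal C_\psi(A)^{1/2}\xi),$$

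*where $\mathcal C_\psi=m_{\psi\psi^\top}-m_\psi m_\psi^\top$ and $\xi$ is an independent standard Gaussian vector.*

*Proof.* We first show that for every $T$ and $\delta>0$ there is $C_\delta$ such that all predictable $A',A''\in\mathcal A_T$ satisfy

$$\mathbb E|S_b^\psi(A')-S_b^\psi(A'')|\le\|b\|_2\Big(\delta+C_\delta\big(\mathbb E\|A'-A''\|^2\big)^{1/2}\Big).\tag{9}$$

It suffices to treat finitely supported $b$. By Lemma B.1, we can replace $\psi$ by some $\tilde\psi\in C_c^\infty$ at a cost of $\delta\|b\|_2$. At a deterministic matrix, each derivative of $S_b^{\tilde\psi}$ is a sum of independent centered terms, with second moment $O(\|b\|_2^2)$. Apply (7) to the gradient. The Lipschitz constant of $S_b^{\tilde\psi}$ on $\mathcal A_T$ then has second moment $O(\|b\|_2^2)$, and Cauchy–Schwarz gives (9).

For (a), apply (9) to the clipped versions of $A_n$ and $A$, whose difference tends to zero in $L^2$. The probability that clipping changes either matrix vanishes when we let $n\to\infty$ and then $T\to\infty$.

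For (b), it suffices to show that for every bounded function $U$ of $(z_j)$,

$$\mathbb E\big[Ue^{i\langle t,S^\psi_{d_n}(A)\rangle}\big]\to\mathbb E\big[Ue^{-\sigma^2t^\top\mathcal C_\psi(A)t/2}\big].$$

For deterministic $A$ we use the mixing argument of Rényi (1958). If $U$ depends on finitely many $z_j$, delete their terms, which tend to zero, and apply Lindeberg's theorem to the rest. General $U$ follows by approximation in $L^1$.

If $A$ takes finitely many values, sum over the events on which it is constant. For general $A$, clip its entries and round them to a fine grid. Both operations preserve predictability, so (9) and the continuity of $\mathcal C_\psi$ complete the proof. ∎

### B.2 Proof of Theorem 3.1

In Steps 1–3 the profiles are deterministic and $\pi_n\to\pi$.

**Step 1: invertible $\Sigma$.** Allow any $\epsilon_k\ge0$, and assume that $\Sigma$ is almost surely invertible. By Lemma B.1, the series in (4) converges unconditionally, so the limit law does not depend on how the marks are listed.

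List the marks of $\pi_n$ in decreasing order of $\beta^2+\sum_w\lambda^w$, followed by zeros. This quantity is $O(1/j)$ for the $j$-th mark, uniformly in $n$. So every subsequence has a further subsequence along which the marks converge uniformly in $j$, necessarily to a listing of the marks of $\pi$. It suffices to argue along it. The scales are bounded in $\ell^1$, so $\lambda_n^w\to\lambda^w:=(\lambda_j^w)_{j\ge1}$ in $\ell^2$.

Build $A_n$ and $A$ from the same $z_j$. We show by induction on rows that $A_n\to A$ in probability. Suppose that this holds for the first $k-1$ rows, and put $\psi=\phi_k\phi_l$ and $w=w(k)$. For $\pi_n$ and $\pi$, the bracket in (3) equals, respectively,

$$\Lambda_n^wm_\psi(A_n)+S^\psi_{\lambda_n^w}(A_n)\qquad\text{and}\qquad\Lambda^wm_\psi(A)+S^\psi_{\lambda^w}(A).$$

By Lemmas B.1 and B.2(a) in dimension $k-1$, the former converges to the latter in probability. (For $k=1$, $\psi$ is constant and this is immediate.) The Cholesky factorization is continuous at positive-definite matrices, so row $k$ converges too.

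Thus $\Sigma_n\to\Sigma$ in probability. The same lemmas with weights $1/n$ give $\overline{\mathcal K}_n\to\overline{\mathcal K}$ in probability. With $d_n=a_n-\beta$, equation (6) and Lemma B.2(a) give

$$F_n=s\,m+S_\beta^\varphi(A)+S_{d_n}^\varphi(A)+o_P(1).$$

We have $\|d_n\|_\infty\to0$. Since $a_n\to\beta$ weakly in $\ell^2$, we also have $\|d_n\|_2^2\to r^2-\|\beta\|_2^2=\sigma^2$. Lemma B.2(b) now yields the joint convergence.

**Step 2: case (i).** By adding an unused input, we may assume that the first line is an input. We reduce the program by visiting its product lines in order. Suppose that $\phi_k=\sum_lc_l\phi_l$ Lebesgue-almost everywhere, as functions of the retained variables. Here $l$ ranges over the earlier retained product lines with the same matrix, and the empty sum is zero. In that case, delete line $k$ and substitute $\sum_lc_lg^l$ for $g^k$ in all later nonlinearities and in $\varphi$. Primes refer to the reduced program.

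We claim that $\Sigma'$ is almost surely invertible. Suppose that its first $k-1$ rows and columns form an invertible matrix. An input line adds a diagonal block equal to $1$. For a product line with matrix $w$, let $\Phi$ be the vector of nonlinearities of the retained product lines up to $k$ that use $w$. The only diagonal block that changes becomes

$$\lambda_0^wm_{\Phi\Phi^\top}(A')+\sum_{j\ge1}\lambda_j^w(\Phi\Phi^\top)(A'z_j).$$

The entries of $\Phi$ are linearly independent modulo null sets, so $m_{\Phi\Phi^\top}(A')$ is positive definite. This settles the case $\lambda_0^w>0$.

Otherwise, infinitely many $\lambda_j^w$ are positive. Average $(\Phi\Phi^\top)(A'z_j)$ over the first $J$ such indices. By Lemma B.1, the average tends to $m_{\Phi\Phi^\top}(A')$ in probability as $J\to\infty$. The corresponding vectors $\Phi(A'z_j)$ therefore span almost surely, and the block is positive definite. This proves the claim, so Step 1 applies to the reduced program.

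Now run (5) for both programs with the same $\omega_j$, for $\pi$ or for $\pi_n$. Work on the event that the reduced Gram matrix is invertible. The Gaussian law with that covariance does not charge the finitely many null sets used in the reduction. Almost surely no $g'_j$ lies in them either, by the first inequality of Lemma B.1 and clipping.

Induction over the lines then gives $u_k=u_k'$ for retained lines and $u_k=\sum_lc_lu_l'$ for deleted lines. So the two programs have the same output and feature kernel, and the original hidden kernel is a fixed linear image of the reduced one. The event has probability one for $\pi$. Its probability for $\pi_n$ tends to one by Step 1. This proves case (i).

**Step 3: case (ii).** Replace every $\epsilon_k=0$ by $\epsilon\in(0,1]$. The new kernel satisfies $\Sigma^\epsilon\succeq\epsilon^2I$, so Step 1 applies to it. By the triangle inequality for the Prokhorov metric, it suffices to couple the original and perturbed triples so that their difference tends to zero in probability as $\epsilon\to0$, uniformly over $\pi,\pi_1,\pi_2,\dots$.

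Run (5) for both programs with the same $\omega_j$, and apply Lemma A.1 to $u_1,u_1^\epsilon,\dots,u_N,u_N^\epsilon$. We obtain iid $z_j\sim\mathcal N(0,I_{2N})$ and $N\times2N$ matrices with $g_j=Pz_j$ and $g_j^\epsilon=P^\epsilon z_j$. Their rows have the same inner products as the vectors $u_k,u_k^\epsilon$.

For a continuous controlled $\psi$, define

$$D_T(z)=\sup_{\|Q\|\le T}|\psi(Qz)|,\qquad D_{T,\delta}(z)=\sup_{\substack{\|Q\|,\|Q'\|\le T\\ \|Q-Q'\|\le\delta}}|\psi(Qz)-\psi(Q'z)|.$$

Then $\mathbb ED_T^2<\infty$, and $\mathbb ED_{T,\delta}^2\to0$ as $\delta\to0$ by dominated convergence. Take $\psi=\phi_k$ and $w=w(k)$. Suppose that the first $k-1$ rows of $P$ and $P^\epsilon$ form matrices of norm at most $T$ and distance at most $\delta$. Then (5) gives

$$\max(\|u_k\|^2,\|u_k^\epsilon\|^2)\le1+\lambda_0^w\mathbb ED_T^2+\sum_{j\ge1}\lambda_j^wD_T(z_j)^2,$$

$$\|u_k-u_k^\epsilon\|^2\le\epsilon^2+\lambda_0^w\mathbb ED_{T,\delta}^2+\sum_{j\ge1}\lambda_j^wD_{T,\delta}(z_j)^2 .$$

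The right sides have means $1+\Lambda^w\mathbb ED_T^2$ and $\epsilon^2+\Lambda^w\mathbb ED_{T,\delta}^2$. By Markov's inequality and induction on $k$, the matrices $P,P^\epsilon$ are tight and $P-P^\epsilon\to0$ in probability, uniformly over our profiles.

This handles the hidden kernel and $m,\overline{\mathcal K},\mathcal C^{1/2}$, which are continuous functions of $P$. For $\overline{\mathcal K}_n$, use the bound $n^{-1}\sum_{\alpha\le n}D_{T,\delta}(z_\alpha)$ with $\psi=\varphi\varphi^\top$.

It remains to treat the weighted sums in (4) and (6). Let $b$ be finitely supported and $p>4N^2$. Since $\varphi$ is controlled-Lipschitz, the Marcinkiewicz–Zygmund inequality gives

$$\mathbb E|S_b^\varphi(Q)-S_b^\varphi(Q')|^p\le C\|b\|_2^p\|Q-Q'\|^p$$

for deterministic $Q,Q'\in[-T,T]^{N\times2N}$. Also $S_b^\varphi(0)=0$. By Kolmogorov's continuity theorem, the $\frac12$-Hölder norm of $S_b^\varphi$ on this cube has mean at most $C\|b\|_2$. Hence, for $b\in\ell^2$, the series converges unconditionally in probability in that norm, and it can be evaluated at random matrices. It follows that $S_b^\varphi(P)-S_b^\varphi(P^\epsilon)\to0$ in probability, uniformly for bounded $\|b\|_2$. This proves case (ii).

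**Step 4: random profiles.** By symmetry of the neurons, the conditional law of $(\Sigma_n,\overline{\mathcal K}_n,F_n)$ given $(a_n,\lambda_n)$ depends only on $n$ and $\pi_n$. By Skorokhod's representation theorem, we may assume that $\pi_n\to\pi$ almost surely. Apply the deterministic result conditionally, and then dominated convergence.

Finally, given any random profile, set

$$a_{n,\alpha}=\beta_\alpha1_{\alpha\le\sqrt n}+\frac{\sigma(-1)^\alpha}{\sqrt n}+t_n,\qquad\lambda_{n,\alpha}=\lambda_\alpha1_{\alpha\le\sqrt n}+\frac{\lambda_0}n,\tag{10}$$

where $t_n$ is chosen so that $s_n=s$. Since $\sum_{\alpha\le\sqrt n}|\beta_\alpha|\le n^{1/4}\|\beta\|_2$, we have $t_n=O(n^{-3/4})$ and $r_n\to r$. Also $\Lambda_n\to\Lambda$, and the marks converge uniformly. So $\pi_n\to\pi$ almost surely. ∎

### B.3 Proof of Theorem 3.2

We use the following consequence of the Paley–Zygmund inequality, applied to $(U+x)^2$.

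> **(PZ)** If $\mathbb EU=0$, $\mathbb EU^2\ge c>0$ and $\mathbb EU^4\le C$, then $\mathbb P(|U+x|\ge\delta)\ge\delta$ for all $x\in\mathbb R$, where $\delta>0$ depends only on $c$ and $C$.

**Lemma B.3.** *Let $e_\alpha$ be iid $\mathcal N(0,1)$, independent of $(a_n,\lambda_n)$. For bounded Lipschitz $\psi=(\psi_0,\dots,\psi_R)$, put*

$$X_n(\psi)=\sum_{\alpha=1}^n\Big(a_{n,\alpha}\psi_0(e_\alpha)+\sum_{w=1}^R\lambda_{n,\alpha}^w\psi_w(e_\alpha)\Big).$$

*If every $X_n(\psi)$ converges in distribution, then so does $\pi_n$. The limit laws of the $X_n(\psi)$ determine that of $\pi_n$.*

*Proof.* Constant $\psi$ show that $s_n$ and $\Lambda_n$ are tight. For $\psi=(\sin,0,\dots,0)$, apply (PZ) to $X_n(\psi)/r_n$ given $a_n$. This yields $\mathbb P(r_n>t)\le\delta^{-1}\mathbb P(|X_n(\psi)|\ge\delta t)$. Hence $r_n$ is tight, and so is $\pi_n$.

Let $\pi$ be a subsequential limit. Consider the program with input $e$, products $W^w\mathbf 1$ and $W^w\psi_w(e)$ for $w\in[R]$, and feature $\psi_0(e)$. Then $X_n(\psi)$ is the sum of $F_n$ and $R$ entries of $\Sigma_n$. By Theorem 3.1(ii), its limit is

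$$\big\langle(s,\Lambda),\mathbb E\psi\big\rangle+\sigma\sqrt{\operatorname{Var}\psi_0}\;\xi+\sum_{j\ge1}\big\langle(\beta_j,\lambda_j),\psi(e_j)-\mathbb E\psi\big\rangle,$$

where moments of $\psi$ are taken under $\mathcal N(0,1)$. This expression is continuous in probability in $\psi\in L^2(\mathcal N(0,1))$. So its law is determined for step functions $\psi$ too. By the Cramér–Wold device, this determines the finite-dimensional laws of

$$Y_t=(s,\Lambda)\,t+(\sigma\mathbb B_t,0)+\sum_{j\ge1}(\beta_j,\lambda_j)(1_{U_j\le t}-t),\qquad t\in[0,1].$$

Here $\mathbb B$ is a Brownian bridge and the $U_j$ are iid uniform, all independent of each other and of $\pi$.

For square-summable coefficients, this series converges almost surely uniformly in $t$ (Kallenberg, 1973, Theorem 2.1). The jumps of $Y$ are therefore the marks, and $Y_1=(s,\Lambda)$. Subtracting the first and third terms leaves $\sigma\mathbb B$, whose quadratic variation is $\sigma^2$. Thus $\pi$ is a measurable function of $Y$, and its law is determined. ∎

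*Proof of Theorem 3.2(a).* Sufficiency is Theorem 3.1(ii). For necessity, use the program in Lemma B.3 with features $\varphi(g)=(\psi_0(g^1),g)$. By (6), one block of $\overline{\mathcal K}_n$ is

$$G_n=A_n\Big(\frac1n\sum_{\alpha\le n}z_\alpha z_\alpha^\top\Big)A_n^\top .$$

The middle factor tends to $I$. Since $G_n$ is tight, so is $\Sigma_n$, and $G_n-\Sigma_n\to0$ in probability. Hence $(\Sigma_n,F_n)$ converges in distribution, and so does $X_n(\psi)$. Lemma B.3 applies. ∎

*Proof of Theorem 3.2(b).* Condition 3 says that $\pi_n\Rightarrow\pi^*$, where $\pi^*$ has $s=\sigma_v\zeta$, $\sigma=\sigma_v$, $\lambda_0^w=\sigma_w^2$ and no marks. So 3 implies 1 by Theorem 3.1(i), and 1 clearly implies 2.

Assume 2. By the law of large numbers, the terms of $X_n(\psi)$ involving scales have a constant limit. So $X_n(\psi)$ has the same limit law as under the prior of Lee et al. (2022), whose profile tends to $\pi^*$. Lemma B.3 gives $\pi_n\Rightarrow\pi^*$. ∎

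### B.4 Proof of Theorem 3.3

By Step 2 of Section B.2, we may pass to the reduced program. This changes $F_n$ only on an event of vanishing probability that does not depend on the readout. Now $A$ is deterministic and invertible, and $A_n\to A$ in probability.

**Linearization.** We claim that

$$\sqrt n(A_n-A)=\frac1{\sqrt n}\sum_{\alpha\le n}\Delta(z_\alpha)+o_P(1),$$

where $\Delta$ is centered, controlled and lower triangular, and its $k$-th row depends only on $z^{<k}$. The first row is zero. Suppose that the claim holds for the first $k-1$ rows. If $w(k)\ne w(l)$, then $\Sigma_{n,kl}=\Sigma_{kl}=0$. Otherwise put $w=w(k)$, $\psi=\phi_k\phi_l$ and $b_n=n^{-1/2}1_{[n]}$. By Lemma B.2(a) and the delta method,

$$\begin{aligned}\sqrt n(\Sigma_{n,kl}-\Sigma_{kl})&=\sigma_w^2\Big(S_{b_n}^\psi(A_n)+\sqrt n\big(m_\psi(A_n)-m_\psi(A)\big)\Big)\\&=\frac{\sigma_w^2}{\sqrt n}\sum_{\alpha\le n}\Big(\psi(Az_\alpha)-m_\psi(A)+Dm_\psi(A)[\Delta(z_\alpha)]\Big)+o_P(1).\end{aligned}$$

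The derivative $Dm_\psi$ involves only the first $k-1$ rows, and each summand depends only on $z_\alpha^{<k}$. Row $k$ of the Cholesky factor is a smooth function of the leading $k\times k$ block. A second use of the delta method defines row $k$ of $\Delta$ and proves the claim.

Define

$$X(z)=\varphi(Az)-m,\qquad Y(z)=X(z)+Dm_\varphi(A)[\Delta(z)],\qquad\Gamma=\mathbb E[Y(z)Y(z)^\top].\tag{11}$$

Put $\rho_n=s_n/\sqrt n$ and $\tilde a_{n,\alpha}=a_{n,\alpha}-s_n/n$ for $\alpha\le n$. Then $\sum_\alpha\tilde a_{n,\alpha}=0$ and $r_n^2=\rho_n^2+\|\tilde a_n\|_2^2$. From (6) we obtain

$$F_n=s_nm+\sum_{\alpha\le n}\Big(\tilde a_{n,\alpha}X(z_\alpha)+\frac{\rho_n}{\sqrt n}Y(z_\alpha)\Big)+r_n\,o_P(1).\tag{12}$$

The $o_P(1)$ term is uniform over deterministic readouts, because Lemma B.2(a) holds for every sequence of unit vectors.

**Part (a).** Choose $i$ with $\mathcal C_{ii}>0$. We first show that $\Gamma_{ii}>0$. Let $k\ge1$ be the least index such that $\varphi_i(y)$ agrees almost everywhere with a function of $y^{\le k}$. Near $A$, the function $m_{\varphi_i}$ depends only on the first $k$ rows. So $Y_i-X_i$ is a function of $z^{<k}$. By the minimality of $k$, $X_i$ is not almost everywhere such a function. Hence $Y_i$ is not almost surely zero.

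Given $a_n$, the $i$-th coordinate of the sum in (12) is centered and has variance

$$\|\tilde a_n\|_2^2\,\mathcal C_{ii}+\rho_n^2\,\Gamma_{ii}\ \ge\ r_n^2\min(\mathcal C_{ii},\Gamma_{ii}).$$

The cross term vanishes because $\sum_\alpha\tilde a_{n,\alpha}=0$. The fourth moment is $O(r_n^4)$. By (PZ) and (12), for all large $n$ and every $a_n$,

$$\mathbb P\big(|F_n|\ge\delta r_n/2\,\big|\,a_n\big)\ge\delta/2 .$$

So tightness of $F_n$ implies tightness of $r_n$. Whenever $r_n$ is tight, (12) shows that $F_n-s_nm$ is tight. Both directions of (a) follow.

**Part (b).** Suppose that $F_n$ converges along a subsequence. By (a), along a further subsequence, $s_nm$, $\rho_n$ and the profile of $\tilde a_n$ converge jointly in distribution. Write the limits as $sm$, $\rho$ and $(\sigma,\beta)$. If $m\ne0$, then $s_n$ is tight and so $\rho=0$.

As in Steps 4 and 1 of Section B.2, we may take these quantities to be deterministic and relabel the neurons. Then $d_n=\tilde a_n-\beta$ satisfies $\|d_n\|_\infty\to0$ and $\|d_n\|_2\to\sigma$. The sum in (12) equals $\sum_j\beta_jX(z_j)$ plus

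$$\sum_{j\ge1}d_{n,j}X(z_j)+\frac{\rho_n}{\sqrt n}\sum_{\alpha\le n}Y(z_\alpha).$$

The cross-covariance of these two terms is a bounded multiple of

$$n^{-1/2}\sum_{\alpha\le n}d_{n,\alpha}=-n^{-1/2}\sum_{\alpha\le n}\beta_\alpha,$$

which tends to zero because $\beta\in\ell^2$. By the Lindeberg and mixing argument of Lemma B.2(b), their sum converges to $\mathcal N(0,\sigma^2\mathcal C+\rho^2\Gamma)$, independently of $(z_j)$. This gives the stated form.

Conversely, given $(s,\sigma,\rho,\beta)$ with $\rho m=0$, add $\rho/\sqrt n$ to every readout entry in (10). Then $s_nm=sm$ and $\rho_n\to\rho$, and the profile of $\tilde a_n$ has limiting parameters $(\sigma,\beta)$. The same computation gives the required limit. ∎

### B.5 Proofs of the Corollaries

*Proof of Corollary 3.4.* For $0\le w\le R$, let $\chi_w$ be the characteristic function of one of the $p_w$ iid entries. The limit law of their sum is infinitely divisible, with characteristic function $e^{\Psi_w}$, say. Moreover, $p_w(\chi_w-1)\to\Psi_w$ locally uniformly (Feller, 1971, Section XVII.1).

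Put $q_\alpha=\sum_{w:p_w\ge\alpha}1/p_w$. Then $\sum_\alpha q_\alpha=R+1$ and $\max_\alpha q_\alpha\to0$. For bounded $\psi$ and $e\sim\mathcal N(0,1)$,

$$\begin{aligned}\mathbb Ee^{iX_n(\psi)}&=\prod_\alpha\mathbb E\prod_{w:p_w\ge\alpha}\chi_w(\psi_w(e))\\&=\prod_\alpha\Big(1+\sum_{w:p_w\ge\alpha}\mathbb E\big[\chi_w(\psi_w(e))-1\big]+O(q_\alpha^2)\Big)\ \longrightarrow\ \exp\sum_w\mathbb E\,\Psi_w(\psi_w(e)).\end{aligned}$$

Replace $\psi$ by $t\psi$ and apply Lévy's continuity theorem. Lemma B.3 then gives the first assertion.

A network of Lee et al. (2023) on finitely many inputs is a program of the form (1) with continuous controlled nonlinearities. Take $n$ to be its largest width, and give the surplus neurons zero scales. Include the multiplications by the output matrix as product lines, and set $a_n=0$ and $\varphi=0$.

Given the scales and the hidden layers, the output units are iid centered Gaussian vectors. Their covariance is a block of $\Sigma_n$ plus the constant bias covariance. By Theorem 3.1(ii), they converge in distribution, with the same limit along every sequence of widths whose minimum diverges. By a diagonal argument, an iterated limit is attained along one such sequence, so the two limits agree. ∎

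*Proof of Corollary 3.5.* Up to a constant change of time, the outputs $f(t)$ satisfy

$$\dot f=\overline{\mathcal K}_{n,\cdot,\rm tr}\,(Y_{\rm tr}-f_{\rm tr}),\qquad f(0)=F_n.$$

With probability tending to one, $\overline{\mathcal K}_{n,\rm tr,tr}$ is invertible. Solving the linear equation then gives

$$f_{\rm te}(\infty)=F_{n,\rm te}+\overline{\mathcal K}_{n,\rm te,tr}\overline{\mathcal K}_{n,\rm tr,tr}^{-1}(Y_{\rm tr}-F_{n,\rm tr}).$$

Theorem 3.1 and the continuous mapping theorem complete the proof. ∎
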